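# Trained Caches Outlearn Long Prompts: In-Context Learning Needs Polynomial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a long enough prompt do the work of training a key–value cache? Gupta et al. (2026) found that trained caches keep improving with data while in-context learning stalls, and asked whether this limit is fundamental. We prove that it is for transformers whose squared query and key norms, and bits of precision, are logarithmic. We construct logistic regression tasks in dimension $d$ that a frozen one-layer model learns to vanishing error by training a single cached vector. On the same tasks, every such transformer with at most $d^c$ layers is at chance once the prompt is long. This holds for any width, any feed-forward maps and any length of chain of thought, while depth $d^3$ suffices. The result rests on a lower bound in learning theory: at every inverse-polynomial tolerance, logistic regression needs polynomially many rounds of statistical queries, even if the learner may output an arbitrary predictor. This answers, for convex linear models, a question of Dagan and Feldman (2020), who proved the one-round case.

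## 1 Introduction

There are two ways to turn demonstrations into a key–value (KV) cache. In-context learning (ICL) passes them through the model once and keeps the resulting keys and values. Prefix tuning (Li and Liang, 2021) treats the cache as a parameter and fits it by gradient descent. With ReasonCache, Gupta et al. (2026) showed that the second route can teach a frozen model to reason, and that it keeps improving after the first has stalled. They describe ICL as shallow and ask whether its limits are fundamental. Their theory compares prefixes with low-rank updates inside one layer, so it leaves this question open.

A transformer can run gradient descent in its forward pass, one step per layer (von Oswald et al., 2023; Bai et al., 2023). It can also run much faster methods (Giannou et al., 2024), and it only has to produce a prediction, never the trained parameters. A lower bound must therefore cover every algorithm that a wide network might implement and every form of predictor.

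> *How many layers does in-context learning need in order to match the training of a cache?*

We show that it needs polynomially many, already when the cache has one slot and its training problem is convex. Our contributions are:

- **A depth lower bound for many-shot ICL.** A one-layer model with one trained cache vector reaches accuracy $1-o(1)$. Bounded, finite-precision transformers of depth $d^c$ reach only $\frac12+o(1)$ from long prompts (Theorem 1).
- **A round lower bound for logistic regression.** Statistical query algorithms and locally private protocols with polynomial resources need polynomially many rounds to beat guessing (Theorem 2).
- **An encoding that exposes only a mean.** We encode a real number so that a polynomial of degree $p$ decodes it, while all moments up to any fixed multiple of $p$ depend linearly on it (Propositions 1 and 2).

## 2 Two Ways to Build a Cache

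A *task* is a distribution over pairs $z=(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. The *logistic loss* of $w\in\mathbb R^d$ is $\mathbb E\log(1+e^{-y\langle w,x\rangle})$.

### 2.1 Attention and the Demonstration Cache

The prompt holds $N$ independent demonstrations, one per position, followed by a fresh input $x$. The model may generate any number of tokens and then guesses $y$. Its *accuracy* is the probability that the guess is right.

Each position carries a state, which starts as an embedding of its token. In each of $L$ layers, every head computes vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i$ from the state at position $i$ and outputs
$$
Y_i=\frac{\sum_j e^{\langle \mathbf q_i,\mathbf k_j\rangle}\,\mathbf v_j}{\sum_j e^{\langle \mathbf q_i,\mathbf k_j\rangle}}. \tag{1}
$$
The new state is a function of the old state and these outputs. A demonstration attends either to all demonstrations (*full attention*) or to positions $j\le i$ (*causal attention*). Later tokens attend to all positions up to their own.

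A transformer is **$K$-bounded** if it has at most $d^K$ heads per layer and always satisfies
$$
\|\mathbf q_i\|^2,\ \|\mathbf k_i\|^2\le K\log d,\qquad \|\mathbf v_i\|\le d^K .
$$
The width is arbitrary. The embedding, projections, state updates and readout may be arbitrary position-dependent functions. This covers rotary embeddings, normalization and feed-forward blocks of any size.

### 2.2 Precision

The *accuracy at precision $\tau$* is the worst-case accuracy when each attention output may be perturbed by a vector of norm at most $\tau$. The perturbations may depend on the task and the inputs. Abbe et al. (2021) model the precision of gradients in a similar way.

*Remark 1.* We take $\tau=d^{-K}$, which corresponds to $O(\log d)$ bits. If such perturbations change a model's accuracy by at most $\varepsilon$, our bound holds for its exact computation up to an additive $\varepsilon$.

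### 2.3 Training a One-Slot Cache

Take a frozen one-layer model whose token queries, keys and values are zero. Add one prefix slot with key $0$ and trainable value $w$. On input $x$ the attention output is $Y=w/2$, and the frozen readout uses the logit $2\langle Y,x\rangle$. The next-token loss is then the logistic loss of $w$.

We train by one pass of stochastic gradient descent (SGD) from $w=0$, with step size $d/\sqrt N$ and projection onto $\|w\|\le d$, and we keep the average iterate. This model obeys the bounds of Section 2.1.

## 3 Main Results

All proofs are in Appendix A.

### 3.1 In-Context Learning Needs Polynomial Depth to Match a Trained Cache

**Theorem 1** (Depth Separation). *For every integer $K\ge4$ there is $c>0$ such that, for all large $d$, some finite family of tasks has the following properties at precision $d^{-K}$.*

1. *The one-slot cache, trained on any $N\ge d^3$ demonstrations, has accuracy at least $1-d^{-c}$ on every task.*
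2. *Every $K$-bounded transformer of depth $L\le d^c$ has accuracy at most $\frac12+d^{-c}$ on average over the family. This holds for every $N\ge d^{50K}$ under full attention, and for every $N\ge d^{60KL}$ under causal attention.*
3. *Some $K$-bounded transformer with full attention and depth $d^3$ has accuracy at least $1-d^{-c}$ on every task, for every $N\ge d^3$.*

**Interpretation.** Part 2 is the new statement. Parts 1 and 3 follow from standard arguments and show that the required depth is $d^{\Theta(1)}$. Replacing $T=d^3$ training steps by a forward pass thus costs $T^{\Omega(1)}$ layers. The transformer may be designed for, or pretrained on, this very family.

Chain of thought does not help because generated tokens can read the demonstration cache but cannot recompute it. Training evaluates fresh demonstrations against everything it has learned so far, at every step.

### 3.2 Logistic Regression Needs Polynomially Many Rounds

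A *statistical query* with tolerance $\tau$ names a function $f$ with values in $[-1,1]$ and receives any number within $\tau$ of $\mathbb Ef(z)$ (Kearns, 1998). A message is *$\varepsilon$-locally private* if changing the sender's example changes the probability of any outcome by a factor of at most $e^\varepsilon$. The queries or message rules of a round may depend only on earlier rounds.

**Theorem 2** (Round Complexity). *In Theorem 1, the family and $c$ can be chosen so that every task has a vector $\|w\|\le d$ of logistic loss at most $d^{-c}$, while the following learners have average accuracy at most $\frac12+d^{-c}$, whatever predictor they output:*

1. *any algorithm with at most $d^c$ rounds of at most $d^K$ statistical queries of tolerance $d^{-K}$, under worst-case valid answers;*
2. *any protocol with at most $d^c$ rounds in which at most $d^K$ users each send one $(K\log d)$-locally private message about an independent example.*

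The learners may be randomized and computationally unbounded.

## 4 Constructing the Hard Tasks

The tasks have $R=d^{\Omega(1)}$ secrets. One round of averaging, or one layer of attention, uncovers at most one of them, and the label stays unpredictable until the end.

### 4.1 Setting and Notation

For a vector $\xi$ of signs write $\xi_S=\prod_{e\in S}\xi_e$. A distribution is *$k$-wise uniform* if $\mathbb E\xi_S=0$ whenever $1\le|S|\le k$. Our basic object is the *product*
$$
t(\xi)=\prod_{i=1}^p\Big(\sum_{j=1}^n\xi_{ij}\Big),
$$
a polynomial of degree $p$ in $p$ groups of $n$ bits. We write $\mathbb E|t|$ for its $L_1$ norm under the uniform distribution. Throughout, $k=\kappa p$ for a fixed positive integer $\kappa$.

### 4.2 Encoding a Number So That Only Its Mean Is Visible

**Proposition 1** (Moments Do Not Determine the $L_1$ Norm). *For every $\kappa$ there are $n\ge1024$ and $a\in(0,1]$ such that, for all large $p$, some $k$-wise uniform distribution $Q$ satisfies*
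$$\mathbb E_Q|t|\le e^{-ap}\,\mathbb E|t|.$$

A product can therefore be switched off without changing any moment of degree at most $k$. We encode a number by switching on a few of many products.

**Proposition 2** (Linear Encoder). *For every $\kappa$ there are $n\ge1024$ and $a'\in(0,1)$ such that the following holds for all large $p$, with $V=e^{a'p}$. There are a function $Z$, equal to a constant in $(0,1]$ times a sum of at most $16^p$ products on disjoint bits, distributions $E_s$ on those bits for $s\in[-V,V]$, and numbers $\Delta(S)$, such that*
$$
\mathbb E_{E_s}|Z-s|\le 1/V,\qquad\quad \mathbb E_{E_s}\xi_S=s\,\Delta(S)\quad\text{for }1\le|S|\le k .
$$

In particular, the encoding of a random number with mean zero is $k$-wise uniform, although $Z$ still recovers that number.

### 4.3 Revealing One Secret per Round

Set $p=\lfloor \log d/(3\log n)\rfloor$ and
$$
R=\lfloor V^{1/5}\rfloor,\quad \eta=R^{-2},\quad \omega=R^{-8},\quad \chi=1-\eta-\omega,\quad W=\sqrt{\chi/(\eta\omega)}\le R^5 .
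$$
An example from the task $\mathcal D_u$ is drawn in four steps.

1. **Values.** Draw $y$ uniformly and start from $s=0\in\mathbb R^R$. For $r=1,\dots,R-1$ in turn:
   - with probability $\chi$, move on;
   - with probability $\eta$, set $(s_r,s_{r+1})=y\,(1,-\chi)/\eta$ and stop;
   - with probability $\omega$, set $(s_r,s_{r+1})=\pm(W,W)$ with a fair sign and stop.

   If the process never stops, set $s_R=y$.
2. **Bits.** Independently for each $r$, draw a block of bits from $E_{s_r}$.
3. **Masks.** Each bit position $e$ has a table $u_e\in\{\pm1\}^n$, fixed by the task. Draw a uniform pointer $j_e\in[n]$ and publish $(j_e,\ \xi_eu_e(j_e))$. The tables of block $r$ form the *secret* $u^{(r)}$.
4. **Features.** For each group of $n$ bits, form the vector in $\mathbb R^{n^2}$ with the published signs at the coordinates $(e,j_e)$ and zeros elsewhere. For each product, tensor the vectors of its $p$ groups. Concatenate these tensors, normalize, and pad with zeros to obtain $x$.

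The family consists of all choices of $u$, and averages are over uniform $u$. For $1\le r\le R-1$, define $\mathcal D_u^r$ in the same way but with uniform bits in all blocks after $r$. It depends only on $u^{(1)},\dots,u^{(r)}$.

**Proposition 3** (One Secret per Round). *For every $\kappa$ there is $c'>0$ such that, for all large $d$, the features fit in $\mathbb R^d$, we have $R\ge d^{c'}$, and:*

*(a) Each $\mathcal D_u$ has a vector $\|w\|\le d$ of logistic loss at most $1/R$.*

*(b) Under $\mathcal D_u^r$, no predictor has accuracy above $\frac12+\frac1R$.*

*(c) Fix $u^{(1)},\dots,u^{(r-1)}$ and a function $f$ from examples to the unit ball of a Hilbert space. Averaging over the remaining secrets,*
$$
\mathbb E_u\big\|\mathbb E_{\mathcal D_u}f-\mathbb E_{\mathcal D_u^r}f\big\|^2\le\delta^2,\qquad \delta:=2d^{-\kappa/8}.
$$

Part (c) does not involve the dimension of the Hilbert space. This is why Theorem 1 holds at every width.

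### 4.4 An Illustrative Example

Consider a learner in its first round. Given $y$, the value $s_1$ has mean $y$. Every other value has mean zero, and so does every product of two or more distinct values. Only the first block looks biased.

After finding $u^{(1)}$, the learner can decode $s_1$, which is almost always zero. Discarding the rare examples with $s_1\ne0$ unbalances $s_2$ and exposes $u^{(2)}$. The same step then repeats along the chain.

**Why biased bits fail.** The obvious encoding of $s$ uses independent bits of mean $s/V$. The product of two such bits has mean $s^2/V^2$, which cannot average to zero. Every block would then leak in the first round.

**Why the linear encoder succeeds.** It has no $s^2$ term. The only remaining second-order terms are the $s_rs_{r+1}$, which the events $\pm(W,W)$ cancel. These events contribute $\omega W^2$ to the moment but only $O(\omega W)$ to the hinge loss.

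## 5 Related Work

**Prompts, prefixes and depth.** Petrov et al. (2024) study what prefixes can express, and Meyer et al. (2025) bound what prompts can store. Here a one-slot cache expresses the solution, and the obstacle is finding it. Bai et al. (2023) and Zhang and Cao (2026) construct transformers for in-context logistic regression. Raj and Reddy (2026) study depth as a resource for adaptive inference. Chen et al. (2024) prove size lower bounds for multi-layer decoders on composition tasks. They allow unrestricted attention scores, whereas we allow unrestricted width and polynomial depth.

**Rounds of interaction.** Kasiviswanathan et al. (2011) separated one round from two using masked parities.Smith et al. (2017) asked whether private convex learning needs interaction. Their lower bounds, like those of Nemirovski (1994) and Bubeck et al. (2019), concern algorithms that query the objective locally and must return a minimizer.

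The closest work is by Daniely and Feldman (2019) and Dagan and Feldman (2020). They prove exponential lower bounds for unrestricted queries in one round and ask about several rounds. Theorem 2 answers this for convex linear models at polynomial resources. Dagan and Feldman also use rare large values to match moments.

**Borrowed techniques.**

- A chain that reveals one direction per step goes back to Nemirovski (1994).
- The masks and their Fourier analysis come from the pattern matrix method (Sherstov, 2011). See also Feldman et al. (2015).
- Tensor features are used for the hardness of noisy halfspaces by Daniely (2016) and Diakonikolas and Kane (2022).
- Multiplying dual witnesses so that their degrees add is standard (Bun and Thaler, 2022).
- The feature-map view of softmax attention appears in Choromanski et al. (2021).

Propositions 1 and 2, and their use to build a chain of polynomial length with polynomial weights, are new to our knowledge.

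## 6 Discussion

A trained cache and a demonstration cache are objects of the same type, but they come from different numbers of adaptive steps over the data. In the many-shot regime of a bounded model, that number for ICL is the depth. Our tasks show that width and reasoning tokens cannot make up for it. This gives a provable reason why training a cache can keep benefiting from data that a prompt cannot use.

**Limitations and future work.** The tasks are engineered, and the proof gives only $c=2^{-O(K)}$. The theorem is asymptotic and does not predict benchmark results.

The context must be long: polynomially long for full attention, and exponentially long in the depth for causal attention. Hard attention and sliding windows are not covered. Some restriction of this kind is needed, because a head that isolates single demonstrations lets an unrestricted feed-forward map run any learning algorithm on them.

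Our tasks are nearly, but not exactly, linearly separable. We do not prove the lower bound for exactly separable data, and we do not know whether $c$ can be made independent of $K$.

## Appendix A: Supplementary Proofs

The letter $C$ denotes absolute constants, and $\mathrm i=\sqrt{-1}$.

### A.1 Proof of Proposition 1 (Moments Do Not Determine the $L_1$ Norm)

We attach to each group a hidden bit at one of $J$ scales. At scale $j$ the bit is invisible to polynomials of degree $k_j$. Under the measure weighted by $|t|$, at least of order $p/k_j$ groups carry such a bit. Each scale therefore supplies $\Omega(p)$ hidden degree, and the scales add.

**Lemma 1.** *For every $m\ge1$ there is $\nu_m:\mathbb Z\to\mathbb R$, supported on $[-m,m]$, that annihilates polynomials of degree at most $m/2$ and satisfies*
$$
|\nu_m(i)|\le C(1+|i|)^{-3}e^{-i^2/(4m)},\qquad \sum_i\nu_m(i)\,|i+\tfrac12|\ge\tfrac1{30}.
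$$

*Proof.* Fix a smooth $F:[0,1]\to[0,1]$ that is $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Let
$$F_m(s)=\sum_l F(l/m)\binom ml s^l(1-s)^{m-l}$$
be its Bernstein polynomial. Define the even sequence $\nu=\nu_m$ by
$$
\hat\nu(\theta)=\sum_i\nu(i)e^{\mathrm i i\theta}=-F_m\big(\sin^2(\theta/2)\big).
$$
This trigonometric polynomial has degree at most $m$. Only terms with $l>m/4$ occur, so it vanishes at $0$ to order greater than $m/2$. This gives the vanishing moments.

The $r$-th derivative of $F_m$ is $m!/(m-r)!$ times an average of $r$-th differences of $F$ with step $1/m$, and is zero for $r>m$. It is therefore bounded by $\|F^{(r)}\|_\infty$. Six integrations by parts give $|\nu(i)|\le C(1+|i|)^{-6}$.

For complex $\theta$ we have $|\sin(\theta/2)|^2+|\cos(\theta/2)|^2=\cosh(\operatorname{Im}\theta)$, so $|\hat\nu(\theta)|\le e^{m(\operatorname{Im}\theta)^2/2}$. Shifting the contour by $|i|/m$ gives $|\nu(i)|\le e^{-i^2/(2m)}$. The geometric mean of the two estimates is the stated bound.

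Finally, evenness gives $\sum\nu(i)|i+\frac12|=\sum\nu(i)|i|+\nu(0)/2$. Use $\hat\nu(0)=0$ and Fejér's identity $|i|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos i\theta}{1-\cos\theta}\,d\theta$ to obtain
$$
\sum_i\nu(i)|i+\tfrac12|=\frac1{4\pi}\int_{-\pi}^{\pi}F_m\big(\sin^2(\theta/2)\big)\cot^2(\theta/2)\,d\theta .
$$
The integrand is nonnegative, and $F_m(s)\ge\frac12$ for $s\ge\frac12$. The range $|\theta|\ge\pi/2$ contributes at least $(2-\pi/2)/(4\pi)>1/30$. ∎

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $J\ge1$, $n=4^{J+4}$ and $k_j=4^{J-j}$. A uniform $\xi\in\{\pm1\}^n$ can be coupled with a type $T\in\{0,\dots,J\}$ and a sign $\beta$ so that, for $1\le j\le J$:*

*(i) $\mathbb E[\beta\,1_{T=j}\,f(\xi)]=0$ for every polynomial $f$ of degree at most $k_j$;*

*(ii) under the probability measure $\mathbb P^*$ obtained by reweighting with $|\sum_e\xi_e|$, we have $\mathbb P^*[T=j]\ge c_0/k_j$ and $\mathbb E^*[\beta\mid T=j]\ge c_0$.*

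*Proof.* Let $b$ be the law of the integer $G=\frac12\sum_e\xi_e$. For $|g|\le n/4$,
$$
b(g)=b(0)\prod_{l=1}^{|g|}\frac{n/2-l+1}{n/2+l}\ge\frac{e^{-4g^2/n}}{\sqrt{2n}} .
$$
Put $\ell_j=2^{j+1}$ and $m_j=2k_j$, so that $m_j\ell_j^2=n/32$. Fix a small $\varepsilon>0$. Define a signed measure $\mu_j$ by spreading the mass $\varepsilon\ell_jn^{-1/2}\nu_{m_j}(i)$ evenly over the integers within $\ell_j/4$ of $\ell_j(i+\frac12)$, for each $|i|\le m_j$. These intervals are disjoint. Dilation and convolution preserve vanishing moments, so $\mu_j$ annihilates polynomials of degree at most $k_j$.

A point $g$ in the $i$-th interval satisfies $\ell_j/4\le|g|\le\ell_j(|i|+1)\le n/4$. Hence $4g^2/n\le(i^2+1)/(4m_j)$, and Lemma 1 gives
$$
|\mu_j(g)|\le C\varepsilon\,(\ell_j/|g|)^3\,1_{\ell_j\le4|g|}\;b(g).
$$
The sum over $j$ is geometric, so a small absolute $\varepsilon$ ensures $\sum_j|\mu_j|\le b$.

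Given $G=g$, choose $T=j$ with probability $|\mu_j(g)|/b(g)$ and set $\beta=\operatorname{sign}\mu_j(g)$. With the remaining probability set $T=0$ and $\beta=1$.

By symmetrization (Minsky and Papert, 1969), $\mathbb E[f\mid G]$ is a polynomial in $G$ of degree at most $\deg f$. This proves (i).

Each interval lies on one side of zero, so Lemma 1 gives
$$
\frac{\varepsilon\ell_j^2}{30\sqrt n}\le\sum_g\mu_j(g)|g|\le\sum_g|\mu_j(g)||g|\le\frac{C\varepsilon\ell_j^2}{\sqrt n}.
$$
The ratio of the two middle sums is $\mathbb E^*[\beta\mid T=j]$. The larger one, divided by $\mathbb E|G|\le\sqrt n/2$, is $\mathbb P^*[T=j]$. Since $\ell_j^2=n/(64k_j)$, this proves (ii). ∎

**Lemma 3.** *There is an absolute $c_1>0$ such that, for all large $m$, some $h_m:\{\pm1\}^m\to[-1,1]$ has no Fourier coefficient of degree at most $c_1m$ and equals $1$ at every point with average coordinate at least $c_0/2$.*

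*Proof.* Let $H$ be the binary entropy of $c_1<\frac12$. There are fewer than $2^{Hm}$ nontrivial characters of degree at most $c_1m$. By a union bound over $\lceil Hm\rceil$ random generators, there is a subgroup of size at most $2^{Hm+1}$ on which none of them is constant.

Let $\Omega$ be the union of the cosets that contain a point with average at least $c_0/2$. By Hoeffding's inequality its measure is $\rho\le2^{Hm+1}e^{-c_0^2m/8}$. This is at most $\frac12$ for small $c_1$ and large $m$.

Set $h_m=1$ on $\Omega$ and $h_m=-\rho/(1-\rho)$ elsewhere. This function has mean zero and is constant on cosets, so the required coefficients vanish. ∎

*Proof of Proposition 1.* Take $J=\lceil2\kappa/(c_0c_1)\rceil$ and apply Lemma 2 independently to the $p$ groups. Put $p_j=\lceil c_0p/(2k_j)\rceil$.

If some type $j\ge1$ occurs fewer than $p_j$ times, set $h=0$. Otherwise let $\beta^{(j)}$ list the signs of the first $p_j$ groups of type $j$, and set
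$$
h=\prod_{j=1}^Jh_{p_j}(\beta^{(j)}).
$$

Fix the types and expand $h$ in the signs. For every $j\ge1$, each term involves more than $c_1p_j$ groups of type $j$. By independence and Lemma 2(i), a monomial in $\xi$ is orthogonal to this term unless it has degree above $k_j$ in each of those groups. Its total degree must then exceed
$$\sum_jc_1p_jk_j\ge c_0c_1Jp/2\ge k.$$
So $h$ is orthogonal to all polynomials of degree at most $k$. Since $|h|\le1$, the function $1-\mathbb E[h\mid\xi]$ is the density of a $k$-wise uniform distribution $Q$.

Reweighting by $|t|$ leaves the groups independent, each with law $\mathbb P^*$. By Lemma 2(ii) and the Chernoff bound, type $j$ occurs fewer than $p_j$ times with probability at most $e^{-c_0p/(8k_j)}$. Given the types, $\beta^{(j)}$ has average below $c_0/2$ with probability at most $e^{-c_0^2p_j/8}$. Outside these events $h=1$. Therefore
$$
\frac{\mathbb E_Q|t|}{\mathbb E|t|}=\mathbb E^*[1-h]\le4J\exp\!\big(-c_0^3\,4^{-J}p/16\big).
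$$
For large $p$ this is at most $e^{-ap}$ with $a=c_0^34^{-J}/32$. ∎

### A.2 Proof of Proposition 2 (Linear Encoder)

**Lemma 4.** *Let $\theta$ be real with $k|\theta|\sqrt A\le\frac12$. There is $\phi:\{\pm1\}^A\to\mathbb R$ with $|\phi|\le9k^2\theta^2A$ whose Fourier coefficient on $I$ is $0$ for $|I|\le1$ and $\theta^{|I|}$ for $2\le|I|\le k$.*

*Proof.* Let $f$ be a complex polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$. Bernstein's inequality states that $|f|\le\varrho^k$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. With semi-minor axis $1/k$ we have $\varrho\le e^{1/k}$. So $|f|\le e$ on the disc of radius $1/k$.

Put $z=-\mathrm i\theta\sqrt A$. Cauchy's estimates give
$$|f(z)-f(0)-zf'(0)|\le2ek^2\theta^2A.$$
By the Hahn–Banach and Riesz theorems, this linear functional of $f$ is integration against a complex measure $\Gamma$ on $[-1,1]$ of total variation at most $2ek^2\theta^2A$. Set
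$$
\phi(\sigma)=\operatorname{Re}\int\prod_{i=1}^A\Big(1+\frac{\mathrm i\lambda\sigma_i}{\sqrt A}\Big)\,d\Gamma(\lambda).
$$
The product has modulus at most $e^{1/2}$, and $2e^{3/2}<9$. The coefficient on $I$ is $\operatorname{Re}\int(\mathrm i\lambda/\sqrt A)^{|I|}d\Gamma$, which has the stated values. ∎

*Proof of Proposition 2.* Take $n,a,Q$ from Proposition 1 and put $\alpha=a/6$.

**Step 1: Bundles.** Products are heavy-tailed, so we first group them into sums that concentrate. For independent products of uniform bits let $\mu(M)=\mathbb E|t_1+\dots+t_M|/\mathbb E|t|$. Khintchine's inequality gives $\|t\|_2\le2^p\|t\|_1$, so $\mu(M)\le2^p\sqrt M$.

Choose a positive integer $M$ maximizing $\mu(M)/M^{1-\alpha}$. Since $\mu(1)=1$, we have $\mu(M)\ge M^{1-\alpha}$, which forces $M\le8^p$.

A *bundle* consists of $M$ products and has value $X=(t_1+\dots+t_M)/(\mu(M)\,\mathbb E|t|)$. Under uniform bits, $X$ is symmetric and $\mathbb E|X|=1$. The choice of $M$ gives, for every number $H$ of independent copies,
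$$
\mathbb E|X_1+\dots+X_H|\le H^{1-\alpha}. \tag{2}
$$

Define three laws for a bundle. Let $P_0=Q^{\otimes M}$, and let $P_{\pm1}$ have density $1\pm\operatorname{sign}X$ with respect to the uniform law. Then
$$
\mathbb E_{P_0}|X|\le M^\alpha e^{-ap}\le e^{-ap/2},\qquad \mathbb E_{P_{\pm1}}X=\pm1. \tag{3}
$$
Under $P_{\pm1}$, the law of $|X|$ is the same as under uniform bits. For $\sigma\in\{-1,0,1\}$ and $1\le|S|\le k$,
$$
\mathbb E_{P_\sigma}\xi_S=\sigma\,\mathbb E[\xi_S\operatorname{sign}X]. \tag{4}
$$

**Step 2: The encoder.** Set
$$
V=e^{a\alpha^2p/18},\quad B=V^{3/\alpha},\quad A=\lceil B^{3/\alpha}\rceil=\lceil e^{ap/2}\rceil,\quad \gamma=9k^2V^2B^2/A .
$$
Then $B\ge V^{18}$ and $A\ge B^{18}$. For large $p$ we also have $k\le V$ and $\gamma<1$.

Use $A$ bundles and let $Z=B^{-1}\sum_iX_i$. This is a sum of $AM\le16^p$ products with a common coefficient in $(0,1]$.

Given $s\in[-V,V]$, put $\theta=sB/A$. The hypothesis of Lemma 4 holds because $\gamma<1$, so take $\phi$ from that lemma. Draw $\sigma\in\{-1,0,1\}^A$ from the sum of two measures:

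- *the main part*, of mass $1-\gamma$, in which the $\sigma_i$ are independent, equal to $\operatorname{sign}\theta$ with probability $|\theta|$ and to $0$ otherwise;
- *the correction*, with density $\gamma-(1-\gamma)\phi$ relative to the uniform law on $\{\pm1\}^A$.

The correction has mass $\gamma$ and density in $[0,2\gamma]$, so the sum is a probability measure. Given $\sigma$, draw bundle $i$ from $P_{\sigma_i}$, independently for each $i$. This defines $E_s$.

**Step 3: Moments.** By construction $\mathbb E\sigma_i=(1-\gamma)sB/A$, and $\mathbb E\prod_{i\in I}\sigma_i=0$ for $2\le|I|\le k$. Let $1\le|S|\le k$. By (4), $\mathbb E_{E_s}\xi_S$ vanishes if $S$ meets two or more bundles. Otherwise it equals $s$ times a number independent of $s$.

**Step 4: Decoding.** In the main part, the bundles with $\sigma_i=0$ contribute at most $Ae^{-ap/2}/B\le2/B$ to $\mathbb E|Z-s|$, by (3).

The variables $X_i1_{\sigma_i\ne0}$ are independent with mean $\theta$. Let $H$ count the nonzero $\sigma_i$, so that $\mathbb EH\le VB$. Symmetrizing with random signs, then applying (2) and Jensen's inequality, gives
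$$
\frac1B\,\mathbb E\Big|\sum_i\big(X_i1_{\sigma_i\ne0}-\theta\big)\Big|\le\frac2B\,\mathbb EH^{1-\alpha}\le2VB^{-\alpha}=\frac2{V^2}.
$$

A uniform $\sigma\in\{\pm1\}^A$ produces uniform bits. Hence the correction is dominated by $2\gamma$ times the uniform law on the bits. By (2) it contributes at most
$$
2\gamma\Big(\frac{A^{1-\alpha}}B+V\Big)\le\frac{18V^4}{B^2}+\frac{18V^5}{B^{16}}.
$$
The total is $O(V^{-2})$, which is at most $1/V$ for large $p$. ∎

### A.3 Proof of Proposition 3 (One Secret per Round)

For large $d$ we have $p\ge\log d/(4\log n)$. This gives $R\ge d^{c'}$ with $c'=a'/(25\log n)$. Every $|s_r|$ is at most $R^5\le V$, so the encoder applies.

Since $R\le2^p$, an example has at most $32^p$ products. The number of features is at most $32^pn^{2p}\le n^{3p}\le d$.

**Part (a).** The inner product of a group's feature vector with its tables is $\sum_e\xi_e$. So each product is a linear function of its tensor, with coefficients $\pm1$.

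Let $Z_r$ be the decoder of block $r$, and choose $w$ so that $\langle w,x\rangle=2\log R\cdot\sum_rZ_r$. Before normalization the features have a fixed squared norm, at most $32^pn^p$. Therefore
$$\|w\|\le2\log R\cdot32^pn^{3p/2}\le d.$$

We have $y\sum_rs_r\ge1$ unless the process stops at a pair $\pm(W,W)$. Hence
$$
\mathbb E\Big(1-y\sum_rZ_r\Big)_+\le R\omega(1+2W)+R/V\le4R^{-2}.
$$
Apply $\log(1+e^{-\lambda v})\le e^{-\lambda}+\lambda(1-v)_+$ with $\lambda=2\log R$. The logistic loss is at most $(1+8\log R)/R^2\le1/R$.

**Part (b).** The event that the process passes step $r$ without stopping is independent of $y$ and has probability at least $1-2/R$. On this event $s_1=\dots=s_r=0$. Under $\mathcal D_u^r$ the input is then independent of $y$.

**Part (c).** We first claim that
$$
\mathbb E\Big[\prod_{i\in I}s_i\ \Big|\ y,s_1,\dots,s_{r-1}\Big]=0\quad\text{for all } I\subseteq\{r,\dots,R\}\text{ with }\max I>r. \tag{5}
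$$
If one of $s_1,\dots,s_{r-1}$ is nonzero, the process stopped before step $r$. Then $s_i=0$ for all $i>r$, and (5) holds.

Otherwise the process reaches step $r$. Given that it reaches step $i$, the mean of $s_i$ is $y$, including for $i=R$. For $i<R$, under the same conditioning,
$$
\mathbb Es_{i+1}=-\chi y+\chi y=0,\qquad \mathbb Es_is_{i+1}=-\chi/\eta+\omega W^2=0 .
$$
If step $i$ is not reached, then $s_{i+1}=0$. This proves (5) for singletons and adjacent pairs. All other products vanish identically.

Now condition on $y$, on $s_1,\dots,s_{r-1}$, and on the published contents of the first $r-1$ blocks. These have the same law under $\mathcal D_u$ and $\mathcal D_u^r$, and that law does not involve the remaining secrets.

For a set $S$ of the remaining bits, let $\epsilon(S)$ be the difference between the two conditional means of $\xi_S$. It does not depend on the remaining secrets, and $|\epsilon(S)|\le2$. Proposition 2 and (5) give $\epsilon(S)=0$ for $|S|\le k$.

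Fix the remaining pointers $\mathbf j$, and let $\hat f_{\mathbf j}(S)$ be the Fourier coefficients of $f$ as a function of the remaining published signs. The difference between the conditional means of $f$ is
$$
\sum_S\sum_{\mathbf j_S}\epsilon(S)\,n^{-|S|}\;\mathbb E\big[\hat f_{\mathbf j}(S)\mid \mathbf j_S\big]\prod_{e\in S}u_e(j_e).
$$
The monomials in $u$ are orthonormal as $(S,\mathbf j_S)$ varies. By Jensen's inequality and Parseval's identity, the expected squared norm is at most
$$
\sum_S\epsilon(S)^2n^{-|S|}\,\mathbb E_{\mathbf j}\|\hat f_{\mathbf j}(S)\|^2\le4n^{-k}\le\delta^2 .
$$
Jensen's inequality removes the conditioning. ∎

### A.4 Proof of Theorem 2 (Round Complexity)

For both theorems take $\kappa=200K$ and $c=\min\{c'/2,1/4\}$. Then $\delta=2d^{-25K}$, and $L\le d^c$ implies $L+1\le R-1$.

Call a randomized predictor *$L$-limited* if it depends on the task only through $u^{(1)},\dots,u^{(L)}$. Apply Proposition 3(b) and (c) with $r=L+1$, taking $f(x,y)$ to be its probability of answering $y$ on input $x$. Its average accuracy is at most
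$$
\tfrac12+\tfrac1R+\delta. \tag{6}
$$
It therefore suffices to couple a learner with an $L$-limited predictor so that they differ with probability at most $1/d$.

**Part 1.** Fix the algorithm's random seed. In a reference run, answer the queries of round $\ell$ by their exact means under $\mathcal D_u^\ell$. By induction these queries depend only on the first $\ell-1$ secrets, so the output is $L$-limited.

By Proposition 3(c) and Markov's inequality, some reference answer is invalid for $\mathcal D_u$ with probability at most $Ld^K\delta^2d^{2K}\le1/d$. The oracle follows the reference run while it is valid and answers exactly afterwards.

**Part 2.** In a reference run, give the users of round $\ell$ examples from $\mathcal D_u^\ell$. The transcript before round $\ell$ depends only on the first $\ell-1$ secrets, and the output is $L$-limited.

Fix a user's message rule. Let $f(z)$ be the density of the message on input $z$, relative to its law on one fixed input. Privacy bounds this density by $d^K$, so $d^{-K}f$ maps into the unit ball of an $L_2$ space. By Proposition 3(c), the real and reference messages have expected total variation distance at most $d^K\delta$, given the reference transcript of the earlier rounds. Coupling the two runs message by message fails with probability at most $d^{2K}\delta\le1/d$.

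The claim about the logistic loss is Proposition 3(a). ∎

### A.5 Proof of Theorem 1 (Depth Separation)

#### Part 2: The lower bound

Put $\Lambda=d^K$, $\tau=1/\Lambda$ and $\zeta=1/(4\Lambda^6)$.

**Attention reads one mean vector.** Let $\psi(\mathbf q)=\bigoplus_{m\ge0}\mathbf q^{\otimes m}/\sqrt{m!}$. Then $\langle\psi(\mathbf q),\psi(\mathbf k)\rangle=e^{\langle\mathbf q,\mathbf k\rangle}$, and $\|\psi\|^2\le\Lambda$ on all queries and keys. In a given layer, associate with position $j$ the vector
$$
F_j=\frac1{2\Lambda^2}\bigoplus_{\text{heads}}\psi(\mathbf k_j)\otimes(\mathbf v_j,1),\qquad\|F_j\|\le1 .
$$
Divide the numerator and denominator of (1) by the number of attended positions. Both are then obtained by contracting $2\Lambda^2\psi(\mathbf q_i)$ with the mean of the $F_j$.

For any convex combination of such vectors, the denominator is at least $1/\Lambda$ and the ratio has norm at most $\Lambda$. Replacing the mean by another such combination within distance $\zeta$ therefore changes each output by at most
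$$\Lambda(1+\Lambda)\cdot2\Lambda^{5/2}\zeta\le\tau.$$
This replacement is an allowed perturbation.

**The reference computation.** We define a reference state for each demonstration position and each possible token $z$, starting from the embedding. In layer $\ell$, let $\bar F_j^\ell(z)$ be the vector above, computed from the reference state. Put
$$
\bar m_i^\ell=\frac1i\sum_{j\le i}\mathbb E_{z\sim\mathcal D_u^\ell}\,\bar F_j^\ell(z).
$$
Update the reference state at position $i$ using the mean $\bar m_N^\ell$ under full attention, or $\bar m_i^\ell$ under causal attention.

By induction, $\bar F_j^\ell$ depends only on the first $\ell-1$ secrets, and $\bar m_i^\ell$ only on the first $\ell$. For the actual demonstrations $z_j$, define
$$
e_i^\ell=\Big\|\frac1i\sum_{j\le i}\bar F_j^\ell(z_j)-\bar m_i^\ell\Big\| .
$$
The demonstrations are independent given $u$. A variance bound and Proposition 3(c) give
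$$
\mathbb Ee_i^\ell\le i^{-1/2}+\delta. \tag{7}
$$

**Full attention.** Since $N\ge d^{50K}$, (7) and Markov's inequality show that $e_N^\ell\le\zeta$ for all $\ell\le L$, except with probability at most $1/d$. On this event, allowed perturbations keep every demonstration in its reference state, by induction on the layer.

**Causal attention.** Put $N_\ell=N(\zeta/4)^{L-\ell}$. The assumption on $N$ gives $N_0\ge d^{50K}$.

If $i\le i'\le(1+\zeta/16)i$, then $|e_{i'}^\ell-e_i^\ell|\le\zeta/4$, because both are norms of running averages of vectors of norm at most $2$. The integers in $[N_0,N]$ are covered by $O(L\zeta^{-2})$ such ranges. Apply (7) at their left endpoints. We find that $e_i^\ell\le\zeta/2$ for all $\ell\le L$ and all $N_0\le i\le N$, except with probability
$$O(L^2\zeta^{-3}d^{-25K})\le1/d.$$

On this event, we claim that all positions $i\ge N_\ell$ can be kept in their reference states after layer $\ell$. This is clear for $\ell=0$. Suppose it holds for $\ell-1$, and let $i\ge N_\ell$. Only positions below $N_{\ell-1}$ may deviate, and they move the mean at $i$ by at most $2N_{\ell-1}/N_\ell=\zeta/2$. The actual mean is thus within $\zeta$ of $\bar m_i^\ell$, which proves the claim.

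**The test input and generated tokens.** In both cases, the actual mean over all $N$ demonstrations is within $\zeta$ of $\bar m_N^\ell$ in every layer. A later token uses a convex combination of this mean and the vectors of tokens after position $N$. An allowed perturbation replaces the demonstration mean by $\bar m_N^\ell$.

The whole generation then depends only on $x$, the first $L$ secrets and the sampling randomness, however long it runs. So the transformer agrees with an $L$-limited predictor except with probability $1/d$, and (6) finishes the proof. ∎

#### Parts 1 and 3: The upper bounds

Let $w^*$ be the vector from Proposition 3(a). Consider $T$ projected steps on the ball of radius $d$, starting from $0$, with step size $d/\sqrt T$ and directions $g_j$ of norm at most $2$. Telescoping $\|w_j-w^*\|^2$ gives
$$\frac1T\sum_j\langle g_j,w_j-w^*\rangle\le3d/\sqrt T.$$
Suppose each $g_j$ is within $\varepsilon$ of a gradient, or of an unbiased stochastic gradient, at $w_j$. By convexity, the expected loss of the average iterate exceeds that of $w^*$ by at most
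$$
3d/\sqrt T+2d\varepsilon. \tag{8}
$$

**Part 1.** Perturbations change each logit by at most $2\tau$, so $\varepsilon\le\tau/2$. Take $T=N\ge d^3$ in (8). The expected loss is at most $1/R+O(d^{-1/2})$, including the perturbation at test time.

**Part 3.** We use the familiar construction with one gradient step per layer, so $T=L=d^3$. Every position stores a copy of the iterate and its running average. Queries and keys are zero. Each demonstration's value is the gradient of its own loss at its own copy. The test token has value zero and rescales its attention output by $(N+1)/N$.

The update directions at any two positions differ by at most $3\tau$. Projection is nonexpansive, so all copies stay within $3d^{5/2}\tau\le3d^{-3/2}$ of one another. The test token therefore runs gradient descent on the empirical loss with $\varepsilon=O(d^{-3/2})$.

By the standard Rademacher bound for Lipschitz losses of linear functions, the expected largest gap between empirical and true loss on the ball is $O(d/\sqrt N)$. With (8), the expected loss is again at most $1/R+O(d^{-1/2})$.

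In both parts the answer is sampled from the logistic prediction. Its error probability is at most the loss, since $1/(1+e^v)\le\log(1+e^{-v})$. For large $d$ this is at most $d^{-c}$. ∎
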